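\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\pass}[1]{\mathrm{pass}@{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Decoder for a Hidden Verifier\\ is a Tilted-Temperature Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papagiannis, Grama and Szpankowski showed that the tilted temperature $q\propto(pe^{\eta V})^{1/T}$ maximizes pass@$k$ under an entropy floor and a cross-entropy ceiling. Their theorem assumes a known verifier, i.i.d.\ samples, and a positive price on the floor, and its optimum does not depend on $k$. We remove all three assumptions. When only the law of the verifier is known, the optimum is again a tilted temperature, possibly truncated. If the floor has a positive price, its reward is the probability of passing given $k-1$ failures. Ignoring this dependence on $k$ can cost a factor of $k$. We then determine exactly what it costs not to know $k$. Drawing sample $j$ from the pass@$j$ optimum matches the best i.i.d.\ pass@$k$ within $ek$ samples, for all $k$ at once. No decoder achieves a constant below $e$, and no fixed sampler achieves any constant. Against the best decoder with dependent samples, the optimal constant is $4$. Finally, we analyze a greedy schedule that needs neither $k$ nor a fixed point. It attains $0.745$ of the i.i.d.\ optimum at every $k$, and comes within a factor $1+\eps$ after $O(k\log\log(1/\eps))$ samples. We compute its worst case exactly, for every $k$ and $\eps$.
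\end{abstract}

\section{Introduction}

A language model that writes code usually cannot see the tests that will judge it. This is one reason to draw several samples, and to measure success by pass@$k$, the probability that one of $k$ samples is accepted. In practice the best sampling rule changes with $k$ \citep{chen}. Moreover, $k$ is often not fixed in advance: sampling continues until something passes or time runs out.

\citet{pgs} maximize pass@$k$ over samplers $q$ whose entropy is not too small and whose cross-entropy against the base model $p$ is not too large. Their main result, Theorem~1 of that paper, identifies the optimum as a \emph{tilted temperature}. In their program the verifier $U$ is a known function, so pass@$k$ is an increasing function of the single-sample success $u_q$ and $k$ drops out. We let $U$ be random, with a known law and a hidden value:
\begin{equation}\tag{HPE}\label{eq:HPE}
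P_k:=\max_q\ \E\big[1-(1-u_q)^k\big]\quad\text{s.t.}\quad H(q)\ge n\beta,\qquad \CE(q)\le n\gamma .
\end{equation}
Their program is the case of a deterministic $U$. For random $U$, a failed sample is evidence about the verifier, and different budgets call for different samplers. We show that the optimum $q_k^\star$ remains a tilted temperature, with a potential that now depends on $k$.

A decoder that does not know $k$ must therefore compete with a whole sequence of optima. We give two such decoders.\\
{\bf 1.} \emph{Budget-indexed decoding (BID)} draws sample $j$ from $q_j^\star$. It matches every $P_k$ with the smallest possible worst-case overhead in samples.\\
{\bf 2.} \emph{Posterior tilting decoding (PTD)} draws sample $j$ from the known-verifier optimum for the mean of $U$ given that the earlier samples failed. It approximates every $P_k$ with no overhead.\\
For a known verifier, both reduce to the decoder of \citet{pgs}.

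\paragraph{Contributions.}
(i) \textit{The optimum in general (Section~\ref{sec:opt}).} Theorem~\ref{thm:opt} extends the tilted-temperature theorem to hidden verifiers, to all feasible budgets $(\beta,\gamma)$, and to dependent samples.
(ii) \textit{The exact price of an unknown sample budget (Section~\ref{sec:bid}).} A tilted-temperature schedule reaches $P_k$ within $ek$ samples, and another reaches the optimum over dependent samples within $4k$ (Theorem~\ref{thm:bid}). Both constants are optimal among all decoders (Theorem~\ref{thm:lower}).
(iii) \textit{The exact worst case of posterior tilting (Section~\ref{sec:ptd}).} Theorem~\ref{thm:ptd} gives the number of samples that is necessary and sufficient for PTD to guarantee $P_k/(1+\eps)$.
(iv) \textit{Hotter sampling for larger $k$ (Proposition~\ref{prop:hot}).} When exactly one sequence is correct, the best temperature is non-decreasing in $k$, with no external rule for choosing $\beta$.

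\paragraph{Related work.}
Constrained formulations of decoding are studied by \citet{pgs}, \citet{sima} and \citet{ji}; the last includes a token-level coverage objective. The proof of Theorem~\ref{thm:opt} is maximum-entropy duality in the manner of \citet{csiszar}. The weight $(1-u)^{k-1}$ is familiar from pass@$k$ policy gradients \citep{walder}. That uncertainty and retries together favor random policies has been observed in reinforcement learning \citep{remax} and in guessing \citep{botnets}. \citet{osca} and \citet{orly} optimize the allocation of a \emph{given} number of samples over temperatures. \citet{jeong} proves that the best temperature rises with $k$ under a response condition and strict single-peakedness, and shows that it can fall in general.

Greedy selection for coverage objectives has the guarantee $1-1/e$ of \citet{nwf}, and the same analysis reaches a factor $1+\eps$ with $O(k\log(1/\eps))$ selections. Recent greedy methods for language models rely on this analysis \citep{stouras,salmani}. \citet{bienkowski} obtain $1/1.373\approx0.728$ at all cardinalities with a non-greedy ordering. These results compare with the best \emph{list}, which is a larger benchmark than $P_k$. Our stronger bounds for PTD concern $P_k$ only.

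Our constants are known from other problems. The values $e$ and $4$ are the optimal randomized and deterministic ratios for online bidding \citep{chrobak}, and our lower bounds end with arguments adapted from that problem. The doubling behind the upper bound $4$ is standard \citep{russell}. The constant $0.745$ and the recursion \eqref{eq:HK} come from the i.i.d.\ prophet inequality \citep{hillkertz,kertz,correa}, whose $\log\log(1/\eps)$ form is due to \citet{brustle}. What is new here, to our knowledge, is the BID schedule, the link between greedy decoding and the prophet inequality, and the instances showing that these constants are exact for decoding.

\section{Problem Formulation}\label{sec:form}

Let $\W$ be a finite alphabet with $|\W|\ge2$. The base model $p(w^n)=\prod_tp_t(w_t\mid w^{t-1})$ is positive on $\W^n$. We write $y$ for a whole sequence, and logarithms are natural. A \emph{sampler} is a distribution $q$ on $\W^n$, with entropy $H(q)$ and cross-entropy $\CE(q)=-\sum_yq(y)\log p(y)$. The feasible set is
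\[
\F:=\{q:\ H(q)\ge n\beta,\ \CE(q)\le n\gamma\}.
\]
By the chain rule these are the per-token constraints of \citet{pgs}. The set $\F$ is convex and compact, and we assume it is nonempty.

The \emph{verifier} is a random function $U:\W^n\to[0,1]$ with finitely many possible values $U_1,\dots,U_d$, not all identically $1$. This covers every nontrivial law on binary verifiers. Given $U$, each sample $y$ passes independently with probability $U(y)$. Thus $u_q:=\langle q,U\rangle$ is a random variable, and $\pass{k}(q):=1-\E(1-u_q)^k$ is concave in $q$. The optimizers of \eqref{eq:HPE} form a compact convex set. We denote by $q_k^\star$ its unique element of largest entropy. Note that $P_k$ is non-decreasing in $k$.

A \emph{decoder} $\D$ produces samples $Y_1,Y_2,\dots$, and may use earlier samples and their verdicts. Only its behavior after failures affects pass@$m$. We may therefore generate the list as if every sample failed. The list is then independent of $U$, and
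\[
\pass{m}(\D)=1-\E\prod_{j\le m}\big(1-U(Y_j)\big).
\]
The decoder is \emph{feasible} if the law of each $Y_j$ given the earlier samples lies in $\F$. Let $A_k\ge P_k$ be the largest pass@$k$ of a feasible decoder.

\begin{definition}[Tilted temperature]\label{def:tilt}
A sampler is a \emph{tilted temperature with reward} $R:\W^n\to[0,1]$ if
\[
q(y)\propto\one_S(y)\,p(y)^\lambda e^{\mu R(y)}
\]
for some $\lambda,\mu\ge0$ and nonempty $S\subseteq\W^n$. It is \emph{truncated} if $S\ne\W^n$.
\end{definition}

The following is the recursion of \citet[Lemma~1]{pgs}, with $S$ included.

\begin{lemma}[Token-level form]\label{lem:bellman}
Set $\Phi(w^n)=\one_S(w^n)e^{\mu R(w^n)}$ and $\Phi(w^{t-1})=\sum_wp_t(w\mid w^{t-1})^\lambda\Phi(w^{t-1}w)$. At every reachable prefix, $q_t(w\mid w^{t-1})\propto p_t(w\mid w^{t-1})^\lambda\Phi(w^{t-1}w)$. If $\lambda,\mu>0$, this reads
\[
q_t\propto\big(p_te^{\eta V_t}\big)^{1/T},\qquad T=1/\lambda,\quad\eta=\mu/\lambda,\quad V_t(w\mid w^{t-1})=\mu^{-1}\log\Phi(w^{t-1}w).
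\]
\end{lemma}
\begin{proof}
By backward induction on $t$, the prefix $w^t$ has probability $p(w^t)^\lambda\Phi(w^t)/\Phi(\varnothing)$. Take ratios.
\end{proof}

\section{Main Results}

Section~\ref{sec:opt} solves the problem for a given $k$. Sections~\ref{sec:bid} and~\ref{sec:ptd} treat decoders that are not told $k$.

\subsection{Optimal Distribution}\label{sec:opt}

\begin{theorem}[Optimum for a hidden verifier. Proof in Appendix~\ref{app:opt}]\label{thm:opt}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] The sampler $q_k^\star$ is a tilted temperature whose reward is a convex combination of $U_1,\dots,U_d$. Its support is the set of maximizers of $\lambda'\log p+\mu'R'$, for some $\lambda',\mu'\ge0$ and another such combination $R'$.
\item[(ii)] Suppose the entropy floor has a positive Lagrange multiplier. This holds whenever some sampler meets both constraints strictly and deleting the floor would increase $P_k$. Then the optimizer $q$ of \eqref{eq:HPE} is unique, and for some $\lambda\ge0$ and $\mu>0$,
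\begin{equation}\label{eq:fixed}
q(y)\propto p(y)^\lambda e^{\mu R(y)},\qquad R(y)=\frac{\E[(1-u_q)^{k-1}U(y)]}{\E[(1-u_q)^{k-1}]},
\end{equation}
with $H(q)=n\beta$ and $\lambda(\CE(q)-n\gamma)=0$. Conversely, any $q\in\F$ satisfying these conditions is optimal.
\item[(iii)] The value $A_k$ is attained by a decoder that draws every sample from a tilted temperature, with a reward depending on the earlier samples. Moreover, $P_k\ge\big(1-(1-1/k)^k\big)A_k$.
\end{enumerate}
\end{theorem}

The reward in \eqref{eq:fixed} is the probability that $y$ passes, given that $k-1$ independent samples from $q$ failed. For deterministic $U$ it equals $U$, so (ii) and Lemma~\ref{lem:bellman} give Theorem~1 of \citet{pgs}. Part (i) adds to that theorem even for a known verifier. For example, if $U$ is binary and its passing set supports a feasible sampler, then every optimizer vanishes off that set, and truncation is necessary.

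One might instead apply the known-verifier theorem to the mean verifier $\E U$. This can lose almost all the benefit of repeated sampling.

\begin{proposition}[Cost of using the mean verifier. Proof in Appendix~\ref{app:block}]\label{prop:mean}
Every maximizer $q$ of $\langle q,\E U\rangle$ over $\F$ has $\pass{k}(q)\ge P_k/k$. For each $k$, the factor $1/k$ is best possible.
\end{proposition}

Since $k$ now enters the objective, its effect on temperature can be read from pass@$k$ alone.

\begin{proposition}[Larger $k$ is hotter. Proof in Appendix~\ref{app:hot}]\label{prop:hot}
Suppose $U$ is the indicator of a single random sequence, with any law. Fix $\eta$ and $R$, and let $q_T(y)\propto(p(y)e^{\eta R(y)})^{1/T}$ for $T$ in a compact subset of $(0,\infty)$. Then the largest maximizer of $T\mapsto\pass{k}(q_T)$ is non-decreasing in $k$.
\end{proposition}

Proposition~1 of \citet{pgs} needs an added diversity cost and pass@$k$ at least $1-1/e$, and the corresponding result of \citet{jeong} needs single-peakedness. Proposition~\ref{prop:hot} needs none of these, but it restricts the verifier.

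\subsection{Budget-Indexed Decoding (BID)}\label{sec:bid}

BID draws $Y_j\sim q_j^\star$ independently for $j=1,2,\dots$. It uses $q_k^\star$ only once, whereas $P_k$ is the value of $k$ draws from it. The reason it works is that one draw from $q_j^\star$ counts as a $1/j$ share of an optimal run, and shares of different runs can be added.

\begin{theorem}[One decoder for all $k$]\label{thm:bid}
On every instance:
\begin{enumerate}
\item[(i)] $\pass{\lfloor ek\rfloor}(\mathrm{BID})\ge P_k$ for all $k\ge1$;
\item[(ii)] some feasible decoder $\D$, all of whose draws are tilted temperatures, has $\pass{4k}(\D)\ge A_k$ for all $k\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $m=\lfloor ek\rfloor$ and $u_j=u_{q_j^\star}$. Since $\sum_{j=k}^m1/j\ge\log\frac{m+1}k>1$, there are weights $c_j\in(0,1/j]$, $k\le j\le m$, with sum $1$. From $jc_j\le1$ and the weighted AM--GM inequality,
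\[
\prod_{j\le m}(1-u_j)\le\prod_{j=k}^m\big((1-u_j)^j\big)^{c_j}\le\sum_{j=k}^mc_j(1-u_j)^j .
\]
Taking expectations gives $\pass{m}(\mathrm{BID})\ge\sum_jc_jP_j\ge P_k$.

(ii) Run the decoders of Theorem~\ref{thm:opt}(iii) for budgets $1,2,4,\dots$ in turn. If $2^{r-1}<k\le2^r$, the run with budget $2^r$ ends after $2^{r+1}-1<4k$ samples. It alone succeeds with probability $A_{2^r}\ge A_k$.
\end{proof}

\paragraph{Matching lower bounds.}
Neither constant can be reduced, even by a decoder that is designed for the instance, adapts to its history, and ignores the constraints.

\begin{theorem}[Optimality of $e$ and $4$. Proof in Appendix~\ref{app:lower}]\label{thm:lower}
Fix $\beta<\log|\W|\le\gamma$, $C\ge1$ and $B\ge0$, and put $m_k=\lfloor Ck+B\rfloor$. In each case below there are a length $n$, a base model and a binary verifier with the stated property.
\begin{enumerate}
\item[(i)] If $C<e$: every decoder $\D$ has $\pass{m_k}(\D)<P_k$ for some $k$.
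\item[(ii)] For any $C$: every sampler $q$ has $\pass{m_k}(q)<P_k$ for some $k$.
\item[(iii)] If $C<4$: every decoder $\D$ has $\pass{m_k}(\D)<A_k$ for some $k$.
\end{enumerate}
\end{theorem}

For a known verifier, one sampler is optimal for all $k$. Part (ii) shows that for a hidden verifier a schedule is necessary.

\subsection{Posterior Tilting Decoding (PTD)}\label{sec:ptd}

BID needs the samplers $q_j^\star$, and \eqref{eq:fixed} is a fixed-point equation. PTD (Algorithm~\ref{alg:ptd}) solves only known-verifier programs, one per sample. Its samplers do not depend on the realized samples, so the draws can be made in parallel.

\begin{algorithm}[ht]
\caption{Posterior Tilting Decoding (PTD).}\label{alg:ptd}
\begin{algorithmic}[1]
\State $M_0\gets1$ \Comment{$M_j$ is the probability, given $U$, of $j$ failures}
\For{$j=1,2,\dots$}
\State $R_j(y)\gets\E[M_{j-1}U(y)]$ \Comment{posterior mean verifier, up to scale}
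\State $q^{(j)}\gets$ a tilted temperature maximizing $\langle q,R_j\rangle$ over $\F$ \Comment{Theorem~\ref{thm:opt}(i)}
\State draw $Y_j\sim q^{(j)}$ by Lemma~\ref{lem:bellman}; set $M_j\gets M_{j-1}(1-u_{q^{(j)}})$
\EndFor
\end{algorithmic}
\end{algorithm}

Write $G_m:=\pass{m}(\mathrm{PTD})=1-\E M_m$. Clearly $G_1=P_1$. For $k\ge2$ and $\eps>0$, run the Hill--Kertz recursion
\begin{equation}\label{eq:HK}
\theta_0=1,\qquad\theta_{i+1}=\frac{k-1}k\,\theta_i^{k/(k-1)}-\frac\eps k,
\end{equation}
and let $N_k(\eps)$ be the first $i$ with $\theta_i\le0$. This is finite, since each step decreases $\theta_i$ by at least $\eps/k$. Put
\[
\phi(\eps):=\int_0^1\frac{ds}{\eps+s(1-\log s)} .
\]
The equation $\phi(\eps_0)=1$ defines Kertz's constant $1/(1+\eps_0)=0.745\ldots$

\begin{theorem}[Exact worst case of PTD. Proof in Appendix~\ref{app:ptd}]\label{thm:ptd}
Let $k\ge2$, $m\ge1$ and $\eps>0$. The inequality $(1+\eps)G_m\ge P_k$ holds on every instance if and only if $m\ge N_k(\eps)$. Furthermore,
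\begin{equation}\label{eq:N}
k\phi(\eps)-1/\eps\ \le\ N_k(\eps)\ \le\ \lceil k\phi(\eps)\rceil .
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] $G_k\ge P_k/(1+\eps_0)\ge0.745\,P_k$ for all $k$, and $1/(1+\eps_0)$ is the best such constant for PTD;
\item[(ii)] for $\eps\le1$, $(1+\eps)G_m\ge P_k$ whenever $m\ge k\big(1+\log\log(e/\eps)\big)$.
\end{enumerate}
\end{theorem}

The link with prophet inequalities is as follows. Read the decreasing rearrangement $u:[0,1]\to[0,1]$ of $u_{q_k^\star}$ as the survival function of a random variable $X$. Then $P_k$ is the expected maximum of $k$ independent copies of $X$. We show that $G_j\ge G_{j-1}+\int_{G_{j-1}}^1u=\E\max\{X,G_{j-1}\}$. Hence PTD does at least as well as optimal stopping on copies of $X$.

\begin{remark}[Ordinary temperatures]
Theorem~\ref{thm:bid}(i) and the guarantees of Theorem~\ref{thm:ptd} use only that each $u_q$ is a random variable in $[0,1]$. They therefore hold for any finite menu of decoding configurations, with the randomness coming from the prompt. For example, draw sample $j$ at the temperature that is best for benchmark pass@$j$. For every $k$, the first $\lfloor ek\rfloor$ samples then match $k$ samples at the temperature tuned for $k$.
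\end{remark}

\begin{remark}[Inexact potentials]\label{rem:inexact}
Errors do not accumulate along either schedule. If the $j$th sampler of BID has pass@$j$ at least $P_j-\xi$ for every $j$, the same proof gives $P_k-\xi$. If each step of PTD attains a fraction $\alpha\in(0,1]$ of its maximum, then $(1+\eps)G_m\ge\alpha P_k$ for $m\ge N_k(\eps)$; see Appendix~\ref{app:ptd}.
\end{remark}

\paragraph{Concluding Remarks and Discussion.}
Tilted temperature remains optimal when the verifier is hidden, but the tilt must change with the number of failures. A schedule of tilts serves all budgets, at a worst-case overhead of exactly $e$ against the i.i.d.\ optimum. The results are theoretical and have three limits. They assume that the law of the verifier is available, and they do not make the potential cheaper to compute. The instances of Theorem~\ref{thm:lower} have very small failure probabilities, so that theorem concerns exact matching only. Finally, $0.745$ is sharp for PTD, but we have not determined the best ratio at equal sample counts among all decoders that do not know $k$.

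\begin{thebibliography}{99}\small
\bibitem[Bienkowski et al.(2026)]{bienkowski} M.~Bienkowski, J.~Blikstad, J.~Byrka, M.~Costa, Y.~Disser, A.~Lutz. Incremental submodular maximization: better than greedy. arXiv:2606.28558, 2026.
\bibitem[Brustle et al.(2024)]{brustle} J.~Brustle, J.~Correa, P.~D\"utting, V.~Verdugo. The competition complexity of dynamic pricing. \emph{Math.\ Oper.\ Res.} 49(3):1986--2008, 2024.
\bibitem[Chen et al.(2021)]{chen} M.~Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.
\bibitem[Chrobak et al.(2008)]{chrobak} M.~Chrobak, C.~Kenyon, J.~Noga, N.~Young. Incremental medians via online bidding. \emph{Algorithmica} 50, 2008.
\bibitem[Correa et al.(2017)]{correa} J.~Correa, P.~Foncea, R.~Hoeksma, T.~Oosterwijk, T.~Vredeveld. Posted price mechanisms for a random stream of customers. \emph{EC}, 2017.
\bibitem[Csisz\'ar(1975)]{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann.\ Probab.} 3, 1975.
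\bibitem[Hill and Kertz(1982)]{hillkertz} T.~Hill, R.~Kertz. Comparisons of stop rule and supremum expectations of i.i.d.\ random variables. \emph{Ann.\ Probab.} 10, 1982.
\bibitem[Jeong(2026)]{jeong} C.~Jeong. When does the best sampling temperature rise with the budget? Sufficient conditions for pass@$k$. arXiv:2608.14665, 2026.
\bibitem[Ji et al.(2026)]{ji} X.~Ji, R.~Tutunov, M.~Zimmer, H.~Bou-Ammar. Decoding as optimisation on the probability simplex. arXiv:2602.18292, 2026.
\bibitem[Kertz(1986)]{kertz} R.~Kertz. Stop rule and supremum expectations of i.i.d.\ random variables: a complete comparison by conjugate duality. \emph{J.\ Multivariate Anal.} 19, 1986.
\bibitem[Koyamada et al.(2022)]{remax} S.~Koyamada, P.~Parmas, T.~Kozuno, S.~Ishii. Emergence of exploration in policy gradient reinforcement learning via resetting. Preprint, 2022.
\bibitem[Nemhauser et al.(1978)]{nwf} G.~Nemhauser, L.~Wolsey, M.~Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math.\ Program.} 14, 1978.
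\bibitem[Orly et al.(2026)]{orly} A.~Orly, O.~Shem-Ur, Y.~Oz. One temperature to rule them all? arXiv:2611.13077, 2026.
\bibitem[Papagiannis et al.(2026)]{pgs} N.~Papagiannis, A.~Grama, W.~Szpankowski. The optimal decoder is tilted temperature. arXiv:2610.15058, 2026.
\bibitem[Russell and Zilberstein(1991)]{russell} S.~Russell, S.~Zilberstein. Composing real-time systems. \emph{IJCAI}, 1991.
\bibitem[Salamatian et al.(2019)]{botnets} S.~Salamatian, W.~Huleihel, A.~Beirami, A.~Cohen, M.~M\'edard. Why botnets work: distributed brute-force attacks need no synchronization. \emph{IEEE Trans.\ Inf.\ Forensics Secur.} 14, 2019.
\bibitem[Salmani et al.(2026)]{salmani} M.~Salmani, A.~Javanmard, D.~Gupta, M.~Razaviyayn. Direct pass@$k$ optimization for thought pruning. arXiv:2610.31667, 2026.
\bibitem[Sima et al.(2026)]{sima} J.~Sima, N.~Papagiannis, A.~Grama, W.~Szpankowski. Information-theoretic foundations of online temperature sampling. arXiv:2610.15043, 2026.
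\bibitem[Stouras et al.(2026)]{stouras} M.~Stouras, V.~Cohen-Addad, S.~Lattanzi, O.~Svensson. Retriever portfolios: a principled approach to adaptive RAG. arXiv:2605.31176, 2026.
\bibitem[Walder and Karkhanis(2025)]{walder} C.~Walder, D.~Karkhanis. Pass@K policy optimization: solving harder reinforcement learning problems. Preprint, 2025.
\bibitem[Zhang et al.(2024)]{osca} K.~Zhang et al. Scaling LLM inference with optimized sample compute allocation. Preprint, 2024.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\paragraph{Step 1: Arbitrary feasible budgets.}
Write $q^\star=q_k^\star$, $S=\operatorname{supp}q^\star$ and $\bar u_i=\langle q^\star,U_i\rangle$. Consider the polytope of samplers
\[
\mathcal P=\{q:\ \langle q,U_i\rangle\ge\bar u_i\text{ for all }i,\ \ \CE(q)\le n\gamma\}.
\]
A member of $\mathcal P$ with larger entropy than $q^\star$ would be feasible and optimal, contrary to the choice of $q^\star$. So $q^\star$ maximizes $H$ on $\mathcal P$.

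Restrict this last problem to samplers supported in $S$. Entropy is then differentiable at $q^\star$. All constraints are affine, so the KKT conditions hold with no further qualification. They give $c_i,\lambda\ge0$ such that
\[
\log q^\star=\lambda\log p+\sum_ic_iU_i+\text{const}\qquad\text{on }S.
\]
This is Definition~\ref{def:tilt} with $\mu=\sum_ic_i$ and $R=\sum_i(c_i/\mu)U_i$. If $\mu=0$, any convex combination serves as $R$.

Every $q\in\mathcal P$ is supported in $S$, since otherwise $H((1-t)q^\star+tq)$ would have derivative $+\infty$ at $t=0$. The linear program $\max_{q\in\mathcal P}q(S^c)$ therefore has value $0$. By duality there are $c_i',\lambda'\ge0$ such that
\[
\psi:=\sum_ic_i'(U_i-\bar u_i)+\lambda'(\log p+n\gamma)\le-\one_{S^c}\qquad\text{on }\W^n .
\]
Since $\langle q^\star,\psi\rangle\ge0$, we have $\psi=0$ on $S$. So $S$ is the set of maximizers of $\psi$, which proves (i).

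\paragraph{Step 2: A positive price on the floor.}
For $\tau,\kappa\ge0$ let
\[
\mathcal L(q)=\pass{k}(q)+\tau\big(H(q)-n\beta\big)+\kappa\big(n\gamma-\CE(q)\big).
\]
The pair $(\tau,\kappa)$ is a Lagrange multiplier if the maximum of $\mathcal L$ over all samplers equals $P_k$. Under strict feasibility such a pair exists by Slater's theorem. If $\tau=0$, every $q$ with $\CE(q)\le n\gamma$ has $\pass{k}(q)\le\mathcal L(q)\le P_k$, so deleting the floor does not increase $P_k$. This proves the sufficient condition in (ii).

Let $\tau>0$. An optimizer $q$ has $\mathcal L(q)\ge P_k$. It therefore maximizes $\mathcal L$, and both penalty terms vanish. Since $\mathcal L$ is strictly concave, $q$ is unique. It has full support by the infinite slope of entropy. Hence $\E(1-u_q)^{k-1}>0$, because $U$ is not identically $1$. Stationarity says that
\[
k\,\E\big[(1-u_q)^{k-1}U(y)\big]+\kappa\log p(y)-\tau\log q(y)
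\]
is constant in $y$. This is \eqref{eq:fixed} with $\lambda=\kappa/\tau$ and $\mu=k\,\E(1-u_q)^{k-1}/\tau$.

Conversely, given $q,\lambda,\mu$ as in (ii), define $\tau$ and $\kappa$ by these two formulas. Then $q$ is a stationary point of the concave function $\mathcal L$, so it maximizes $\mathcal L$. Every $q'\in\F$ then has $\pass{k}(q')\le\mathcal L(q')\le\mathcal L(q)=\pass{k}(q)$.

\paragraph{Step 3: Dependent samples.}
Put $J_k(y_1,\dots,y_k)=1-\E\prod_j(1-U(y_j))$ and
\[
J_{j-1}(y_1,\dots,y_{j-1})=\max_{q\in\F}\sum_yq(y)J_j(y_1,\dots,y_{j-1},y).
\]
By backward induction $A_k=J_0$, and a decoder that uses a maximizer at every history attains it. Each maximization is \eqref{eq:HPE} with budget $1$ and the deterministic verifier $J_j(y_1,\dots,y_{j-1},\cdot)$. By (i) it has a tilted-temperature solution.

For a feasible decoder, the average $\bar q$ of the marginals of $Y_1,\dots,Y_k$ lies in $\F$ by convexity. A union bound given $U$ shows that its pass@$k$ is at most $\E\min\{1,ku_{\bar q}\}$. Concavity on $[0,1/k]$ and monotonicity on $[1/k,1]$ give the standard inequality
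\[
1-(1-u)^k\ge\big(1-(1-1/k)^k\big)\min\{1,ku\}.
\]
Taking expectations at $u=u_{\bar q}$ completes (iii).\qed

\section{Block Instances and Proof of Proposition~\ref{prop:mean}}\label{app:block}

All our hard instances have the following form. Let $Z$ be a random variable with finitely many values, and let $a_1(Z),\dots,a_b(Z)\in[0,1]$. Take $p$ uniform and $\beta<\log|\W|\le\gamma$. Split $\W^n$ into blocks $S_1,\dots,S_b$ whose sizes differ by at most one. Given $Z$, let the values $U(y)\in\{0,1\}$ be independent, with mean $a_i(Z)$ for $y\in S_i$.

\begin{lemma}[Block instances]\label{lem:block}
(a) For large $n$, the uniform sampler $\nu_i$ on $S_i$ is feasible, and $\pass{k}(\nu_i)\to1-\E(1-a_i)^k$ as $n\to\infty$.
(b) Given $Z$, a fixed list with $\ell_i$ entries in $S_i$ for each $i$ fails with probability at least $\prod_i(1-a_i(Z))^{\ell_i}$.
\end{lemma}
\begin{proof}
Every sampler has $\CE=n\log|\W|$, and $H(\nu_i)=n\log|\W|-O(1)$. Given $Z$, a list with $\ell_i'$ distinct entries in $S_i$ fails with probability exactly $\prod_i(1-a_i)^{\ell_i'}$. This gives (b). It also gives (a), since $k$ draws from $\nu_i$ contain a repeat with probability at most $k^2/|S_i|$.
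\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
By the union bound, $P_k\le kP_1=k\,\pass{1}(q)\le k\,\pass{k}(q)$. For sharpness take two blocks. Let $a_1$ be the indicator of an event of probability $\delta$, and let $a_2=\delta(1-\delta)$. The mean verifier is strictly larger on $S_1$, and $\nu_1$ is feasible. So $q$ is supported in $S_1$ and $\pass{k}(q)=\delta$. On the other hand $\pass{k}(\nu_2)\to k\delta-O(\delta^2)$ as $n\to\infty$. Let $\delta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The hard instance for (i) and (ii).}
We choose $\delta\in(0,1/2)$, an integer $K$, a real $L>0$ and the length $n$, in that order. Let $v_i=1-\delta^i$. Use $K$ blocks and $Z\in\{0,\dots,K\}$, with
\[
\Pr(Z=z)=\frac{e^{-Lv_z}}\Lambda,\qquad 1-a_i(z)=\exp\Big(-\frac{L\,(v_i-v_z)_+}i\Big),
\]
where $\Lambda$ is the normalizer. Block $k$ is tuned to budget $k$:
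\[
\E(1-a_k)^k=\Lambda^{-1}\sum_ze^{-L\max\{v_z,v_k\}}\le(K+1)e^{-Lv_k}/\Lambda .
\]
By Lemma~\ref{lem:block}(a), for large $n$,
\begin{equation}\label{eq:target}
1-P_k\le(K+2)e^{-Lv_k}/\Lambda\qquad(1\le k\le K).
\end{equation}

\paragraph{Part (i).}
Choose $\delta$ with $C/e<1-2\delta$, and take $L\ge\delta^{-K}\log(K+2)$. Suppose $\pass{m_k}(\D)\ge P_k$ for all $k\le K$. Define
\[
x_{ji}=\Pr(Y_j\in S_i),\qquad s_k=\sum_{j\le m_k}\sum_{i\ge k}\frac{x_{ji}}i .
\]
On the event $Z=k-1$ we have $a_i=0$ for $i<k$, and $1-a_i\ge\exp(-L\delta^{k-1}/i)$ for $i\ge k$. The list is independent of $(Z,U)$. Lemma~\ref{lem:block}(b) and Jensen's inequality over the list give
\[
1-\pass{m_k}(\D)\ge\Lambda^{-1}\exp\big(-Lv_{k-1}-L\delta^{k-1}s_k\big).
\]
Compare this with \eqref{eq:target}, using $v_k-v_{k-1}=\delta^{k-1}(1-\delta)$. We get
\[
s_k\ge1-\delta-\frac{\log(K+2)}{L\delta^{k-1}}\ge1-2\delta .
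\]
Let $r(j)$ be the least $k\ge1$ with $m_k\ge j$. Summing with weights $1/k$,
\begin{equation}\label{eq:sum}
(1-2\delta)\log K\le\sum_{k\le K}\frac{s_k}k=\sum_{j\le m_K}\sum_ix_{ji}\,\omega_{ji},\qquad\omega_{ji}:=\frac1i\sum_{r(j)\le k\le i}\frac1k .
\end{equation}
Always $\omega_{ji}\le1$. For $j\ge B+C+1$ we have $r(j)-1\ge(j-B-C)/C>0$. Then either $\omega_{ji}=0$ or, by $(\log x)/x\le1/e$,
\[
\omega_{ji}\le\frac1i\log\frac i{r(j)-1}\le\frac1{e\,(r(j)-1)}\le\frac C{e\,(j-B-C)} .
\]
Since $\sum_ix_{ji}=1$, the right side of \eqref{eq:sum} is at most $(C/e)\log K+O(1)$, where the constant depends only on $B$ and $C$. This is a contradiction for large $K$.

\paragraph{Part (ii).}
Take $\delta=1/4$ and $K\ge2m_1$, and let $q$ be any sampler. If $q(S_K)\le1/2$, consider the event that $Z=K-1$ and all draws miss $S_K$. All draws then fail, so
\[
1-\pass{m_K}(q)\ge2^{-m_K}e^{-Lv_{K-1}}/\Lambda .
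\]
If $q(S_K)>1/2$, consider the event that $Z=0$ and all draws lie in $S_K$. By Lemma~\ref{lem:block}(b),
\[
1-\pass{m_1}(q)\ge2^{-m_1}e^{-Lm_1/K}/\Lambda\ge2^{-m_1}e^{-L/2}/\Lambda .
\]
We have $v_{K-1}<v_K$ and $1/2<v_1$. For large $L$, chosen independently of $q$, these two bounds exceed the right side of \eqref{eq:target} at $k=K$ and $k=1$ respectively.

\paragraph{Part (iii).}
Fix $K$ and $0<\delta<1/(2K\cdot K!)$. Let $Z=(z,\xi_1,\dots,\xi_K)$ have independent coordinates. Here $\xi_i$ is uniform on $\{1,\dots,i\}$, and $z\in\{1,\dots,K\}$ has $\Pr(z>k)=\delta^k$ for $k<K$. \emph{Level} $i\le K$ consists of $i$ blocks $(i,l)$, $1\le l\le i$, with
\[
a_{(i,l)}=\one[z\le i,\ \xi_i=l].
\]
Drawing once from each block of level $k$ shows that $1-A_k\le\delta^k$ for large $n$.

Say that a list \emph{completes} a level if it meets every block of that level. Suppose $\pass{m_k}(\D)\ge A_k$ for all $k\le K$. Let $E_k$ be the event that the first $m_k$ samples complete no level $i\ge k$. A list in $E_k$ fails whenever $z=k$ and each $\xi_i$ with $i\ge k$ names a block that it missed. This has probability at least $\delta^{k-1}/(2K!)$. Hence $\Pr(E_k)\le2\delta K!<1/K$, and some list lies in none of $E_1,\dots,E_K$.

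For that list, order the completed levels by completion time. Let $b_1<\dots<b_s=K$ be those larger than all earlier ones. Put $b_0=0$, $D=B+C$ and $\sigma_r=b_1+\dots+b_r-D$. Level $b_r$ is the first completed level above $b_{r-1}$, and at least $b_1+\dots+b_r$ samples have been drawn when it is completed. Taking $k=b_{r-1}+1$ gives
\begin{equation}\label{eq:bids}
b_1+\dots+b_r\le Cb_{r-1}+D\qquad(1\le r\le s).
\end{equation}
Thus $\sigma_{r+1}\le C(\sigma_r-\sigma_{r-1})$ for $1\le r<s$. For $r>D+1$ we have $\sigma_{r-1}>0$. The ratios $\rho_r=\sigma_r/\sigma_{r-1}$ then satisfy
\[
1<\rho_{r+1}\le C(1-1/\rho_r)\le\min\{C,\ (C/4)\rho_r\}.
\]
As $C<4$, this bounds $s$ in terms of $B$ and $C$. By \eqref{eq:bids}, $K=b_s$ is then bounded in terms of $B$ and $C$ as well. A larger $K$ gives a contradiction.\qed

\section{Proof of Theorem~\ref{thm:ptd}}\label{app:ptd}

Write $N=N_k(\eps)$. For $1\le m\le N$ put $t_j=\theta_{m-j}$, so that $t_0<t_1<\dots<t_m=1$ and $t_1>0$. For $u\in[0,1]$ and $1\le j\le m$, Young's inequality and \eqref{eq:HK} give
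\[
k(1-u)t_j\le(1-u)^k+(k-1)t_j^{k/(k-1)}=(1-u)^k+kt_{j-1}+\eps .
\]
Equivalently,
\begin{equation}\label{eq:young}
1-(1-u)^k\le1+\eps-k(t_j-t_{j-1})+kt_ju,
\end{equation}
with equality when $(1-u)^{k-1}=t_j$.

\paragraph{Step 1: The gain from one sample.}
Let $q=q_k^\star$. Let $u:[0,1]\to[0,1]$ be non-increasing, with the same distribution under Lebesgue measure as $u_q$. Put
\[
g_j=\int_{G_j}^1u(x)\,dx,\qquad\Delta_j=G_j-G_{j-1},\qquad G_0=0 .
\]
Since $q\in\F$, the choice of $q^{(j)}$ gives $\Delta_j=\langle q^{(j)},R_j\rangle\ge\langle q,R_j\rangle=\E[M_{j-1}u_q]$. Let $c=u(G_{j-1})$. From $0\le M_{j-1}\le1$ and $\E M_{j-1}=1-G_{j-1}$,
\begin{equation}\label{eq:gain}
\Delta_j\ge\E[M_{j-1}u_q]\ge c\,(1-G_{j-1})-\E(c-u_q)_+=g_{j-1}.
\end{equation}

\paragraph{Step 2: Sufficiency.}
As $G_m$ is non-decreasing, it suffices to take $m=N$, so that $t_0\le0$. We have $P_k=\int_0^1(1-(1-u(x))^k)\,dx$. Bound the integrand by \eqref{eq:young} on $[G_{j-1},G_j]$, and by $ku(x)$ on $[G_m,1]$. Summation by parts with $t_m=1$ gives
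\begin{align}
P_k&\le\sum_{j=1}^m\big(1+\eps-k(t_j-t_{j-1})\big)\Delta_j+k\sum_{j=1}^mt_j(g_{j-1}-g_j)+kg_m\notag\\
&=(1+\eps)G_m+k\sum_{j=1}^m(t_j-t_{j-1})(g_{j-1}-\Delta_j)+kt_0g_0.\label{eq:abel}
\end{align}
The last two terms are non-positive, by \eqref{eq:gain} and $t_0\le0$.

In the setting of Remark~\ref{rem:inexact}, Step~1 gives $g_{j-1}\le\Delta_j/\alpha$ instead. Also $k(t_j-t_{j-1})\le1+\eps$, by \eqref{eq:young} at $u=0$. So \eqref{eq:abel} is at most $(1+\eps)G_m/\alpha$.

\paragraph{Step 3: Necessity.}
Let $m<N$, so that $t_0>0$. Set $d_1=1$, and for $1\le j<m$ set
\[
\alpha_j=1-t_j^{1/(k-1)}\in(0,1),\qquad d_{j+1}=(1-\alpha_j)d_j .
\]
For small $\delta>0$ let $\Pr(Z=j)=\delta d_j$ for $1\le j\le m$, with the remaining mass on $Z=0$. Use $m+1$ blocks, with $a_i=\one[Z=i]$ for $i\le m$ and
\[
a_{m+1}(Z)=(1-\delta)\cdot\begin{cases}\delta d_m,&Z=0,\\ \alpha_Z,&1\le Z<m,\\ 0,&Z=m.\end{cases}
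\]
We claim that for large $n$, $q^{(j)}$ is supported in $S_j$ for every $j\le m$. If this holds before step $j$, then $M_{j-1}=\one[Z\notin\{1,\dots,j-1\}]$. So $R_j$ vanishes on $S_1,\dots,S_{j-1}$ and equals $\delta d_i$ on $S_i$ for $j\le i\le m$. On $S_{m+1}$ it is at most
\[
(1-\delta)\,\delta\Big(\sum_{i=j}^{m-1}\alpha_id_i+d_m\Big)=(1-\delta)\,\delta d_j .
\]
The $d_i$ strictly decrease, so $R_j$ attains its maximum exactly on $S_j$. Since $\nu_j$ is feasible, the claim follows. Hence $G_m=\delta\sum_{j\le m}d_j$.

By Lemma~\ref{lem:block}(a), as $n\to\infty$ and then $\delta\to0$,
\[
\frac{\pass{k}(\nu_{m+1})}\delta\longrightarrow Q:=\sum_{j<m}d_j\big(1-(1-\alpha_j)^k\big)+kd_m .
\]
By the equality case of \eqref{eq:young}, the $j$th summand is $(1+\eps)d_j+kt_{j-1}d_j-kt_jd_{j+1}$. Also $kd_m=(1+\eps)d_m+kt_{m-1}d_m$, because $kt_{m-1}=k-1-\eps$. The sum telescopes to
\[
Q=(1+\eps)\sum_{j\le m}d_j+kt_0 .
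\]
Since $t_0>0$, we have $P_k>(1+\eps)G_m$ for suitable $\delta$ and $n$.

\paragraph{Step 4: Length of the recursion.}
Estimates of this kind are known from the prophet inequality \citep{kertz,correa,brustle}. We include a direct proof of \eqref{eq:N}. Let $h(s)=s(1-\log s)$, which increases from $0$ to $1$ on $[0,1]$. Let $f(s)=\frac{k-1}ks^{k/(k-1)}$ and $w=1/(\eps+h)$.

For the upper bound, suppose $\theta_{i+1}>0$. The solution of $s'=-\eps-h(s)$ with $s(0)=\theta_i$ reaches $\theta_{i+1}$ at time $\tau=\int_{\theta_{i+1}}^{\theta_i}w$. The solution of $\sigma'=-h(\sigma)$ from the same point is $\sigma(t)=e^{1-e^t}\theta_i^{\,e^t}$. Comparing power series gives $e^{1/k}\le k/(k-1)$ and $e^{1/k}-1\le-\log(1-1/k)$, so $\sigma(1/k)\ge f(\theta_i)$. On $[0,\tau]$ we have $s\le\sigma$, and hence $(s-\sigma)'\ge-\eps$. If $\tau<1/k$, then
\[
\theta_{i+1}=s(\tau)\ge\sigma(\tau)-\eps\tau>f(\theta_i)-\eps/k=\theta_{i+1},
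\]
which is impossible. So each of the first $N-1$ steps contributes at least $1/k$ to $\phi(\eps)=\int_0^1w$. Since $\theta_{N-1}>0$, we get $(N-1)/k<\phi(\eps)$, that is, $N\le\lceil k\phi(\eps)\rceil$.

For the lower bound, $1-e^{-x}\le x$ gives
\[
k\big(s-f(s)\big)=s\big(1+(k-1)(1-s^{1/(k-1)})\big)\le h(s).
\]
Thus $\theta_i-\theta_{i+1}\le1/(kw(\theta_i))\le(1+\eps)/k$. Replace $\theta_N$ by $0$, which preserves these bounds. As $w$ is decreasing,
\[
\int_{\theta_{i+1}}^{\theta_i}w\le(\theta_i-\theta_{i+1})\,w(\theta_{i+1})\le\frac1k+\frac{1+\eps}k\big(w(\theta_{i+1})-w(\theta_i)\big).
\]
Summing over $i<N$, with $w(0)-w(1)=1/(\eps(1+\eps))$, gives $\phi(\eps)\le N/k+1/(k\eps)$.

\paragraph{Step 5: Consequences.}
By \eqref{eq:N}, $N_k(\eps_0)\le k$. If $\eps<\eps_0$, then $\phi(\eps)>1$, so $N_k(\eps)>k$ for large $k$. Together with $G_1=P_1$ this proves (i). For (ii), split the integral at $\eps$:
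\[
\phi(\eps)\le\int_0^\eps\frac{ds}\eps+\int_\eps^1\frac{ds}{h(s)}=1+\log\log(e/\eps).
\]
The upper bound in \eqref{eq:N} now gives the claim.\qed

\section{Proof of Proposition~\ref{prop:hot}}\label{app:hot}

Let $\pi$ be the law of the correct sequence, and fix $T<T'$. Then $q_{T'}(y)=c\,q_T(y)^a$ with $a=T/T'<1$ and $c=1/\sum_yq_T(y)^a\le1$. The increasing map $x\mapsto cx^a$ has a unique positive fixed point $x_0\le1$, and it moves each $x>0$ toward $x_0$ without crossing it. So for each $y$,
\[
q_T(y)\le q_{T'}(y)\le x_0\qquad\text{or}\qquad q_T(y)\ge q_{T'}(y)\ge x_0 .
\]
Define
\[
D_k:=\frac{\pass{k}(q_{T'})-\pass{k}(q_T)}k=\sum_y\pi(y)\int_{q_T(y)}^{q_{T'}(y)}(1-x)^{k-1}\,dx .
\]
Then
\[
D_{k+1}-(1-x_0)D_k=\sum_y\pi(y)\int_{q_T(y)}^{q_{T'}(y)}(x_0-x)(1-x)^{k-1}\,dx\ge0,
\]
because in both cases the oriented integral is non-negative. Hence $D_k\ge0$ implies $D_{k+1}\ge0$.

Now let $T'$ be the largest maximizer at budget $k$. Every $T<T'$ has $D_k\ge0$, so $T$ is no better than $T'$ at budget $k+1$. The largest maximizer at budget $k+1$ is therefore at least $T'$.\qed

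\end{document}
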